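\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mn}{M_{\mathrm n}}
\newcommand{\Ms}{M_{\mathrm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second moment bounds for stochastic rounding to non-uniformly spaced sets, and sphere coverings in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We study the cost of rounding a random vector without bias. Let $\F\subset\R^d$ be any periodic set, with $\rho$ points per unit volume, and let $X$ be uniform over a period. Write $\Mn$ and $\Ms$ for the mean squared errors of rounding $X$ to the nearest point of $\F$ and of the best unbiased stochastic rounding. We show that $c_d\Mn\le\Ms\le(d+1)\Mn$, where $c_d=1+(2\log d)/d+O(1/d)$ is explicit and $d+1$ is best possible. We then show that $\rho v_d\Ms^{d/2}\ge(e^{-3/2}-o(1))d$ as $d\to\infty$, where $v_d$ is the volume of the unit ball. It follows that every covering of $\R^d$ by equal balls, periodic or not, has density at least $(e^{-1}-o(1))d$. This improves the 1959 bound of Coxeter, Few and Rogers by an asymptotic factor $\sqrt e$. The proof measures the information which repeated random roundings reveal about $X$.
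\end{abstract}

\section{Introduction}

Stochastic rounding removes the bias of rounding to nearest, and pays for this with a larger error. On the real line the price does not depend on the set being rounded to. By integrating over one gap at a time, T.~Chen \cite{tchen} obtained moment bounds for both schemes on arbitrarily spaced sets. His formulas show that on every gap the mean squared error of `stochastic rounding' is exactly twice that of `round to nearest'.

When a whole vector is rounded to a set $\F\subset\R^d$, the gaps are replaced by Delaunay simplices. These have shapes as well as sizes, and two questions arise. On a given set, how do the mean squared errors $\Mn$ and $\Ms$ of the two schemes compare? How small can $\Ms$ be made by a good choice of set? The second question is tied to the sphere covering problem, because $\Ms$ is less than $R^2$ whenever the balls of radius $R$ about $\F$ cover space.

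In this paper, we first show that for every periodic set and uniform input,
\begin{equation}\label{eq:ratio}
c_d\,\Mn\le\Ms\le(d+1)\,\Mn,\qquad
c_d:=\frac{d(d+1)}{(d+2)(d+3-2H_{d+2})},
\end{equation}
where $H_j=1+\frac12+\dots+\frac1j$. For $d=1$ both constants are $2$. For non-periodic sets with covering radius $\epsilon$ and inputs with a compactly supported $C^1$ density, the same inequalities hold up to an error of order $\epsilon^3$.

Our main result, Theorem~\ref{thm:main}, concerns the second question as $d\to\infty$. It gives a lower bound on $\Ms$ for all periodic sets, which implies that the least density $\vartheta_d$ of a covering of $\R^d$ by equal balls satisfies
\[
\vartheta_d\ge(e^{-1}-o(1))\,d .
\]
To our knowledge, the best previous bound for large $d$ was $(e^{-3/2}-o(1))d$, due to Coxeter, Few and Rogers \cite{cfr}. Their bound is the density that a tiling by regular simplices would have, so an improvement must use the way simplices fit together. We show that when a set has $O(d)$ points per unit ball, its Delaunay simplices of unit size are typically at least as irregular, in a mean square sense, as a simplex with independent random vertices on a sphere.

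\subsection{Related work}

Rounding to nearest is the subject of vector quantization \cite{gl,zador}. Unbiased rounding by barycentric coordinates is the dual quantization of Pag\`es and Wilbertz \cite{pw1}, and the optimality of the Delaunay triangulation for it goes back to Rajan \cite{rajan}. In both theories, the optimal asymptotic error for general densities is expressed through the constant for uniform input \cite{gl,pw2}.

The least value of $\rho^{2/d}\Ms$ is also the Delone triangulation number, which governs the approximation of smooth convex bodies by inscribed polytopes \cite{gruber}. Mankiewicz and Sch\"utt \cite{ms} estimated it, with an upper bound from random polytopes. L.~Chen \cite{lchen} related it to the covering problem and to the regular simplex bound. Table~\ref{table:constants} compares these results with ours. Whether random arrangements are optimal for partial coverings is studied in \cite{hk}.

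The factor $d+3-2H_{d+2}$ in \eqref{eq:ratio} comes from the regular simplex, and appears in a conjecture of Conway and Sloane \cite{cs85}. We do not prove that conjecture. Planar formulas for $\Mn$ in terms of Delaunay triangles appear in \cite{egmn}. The weights in Section~\ref{sec:twosided} are, up to constants, the volumes of the cells of Edelsbrunner's mixed complex \cite{edel}.

Finally, the solid angle argument of Section~\ref{sec:basic} is a weighted form of the one in \cite{cfr}. The telescoping of conditional mutual informations in Lemma~\ref{lem:key} is borrowed from the pinning lemma \cite{montanari,rt}. The conclusion of that lemma resembles the Welch bound \cite{welch}, which by itself gives nothing for as few as $d+1$ vectors.

\section{Setup}

\subsection{Sets and rounding functions}

Let $\F\subset\R^d$ be locally finite, with finite covering radius $R:=\sup_x\dist(x,\F)$. Unless stated otherwise, $\F$ is \emph{periodic}, meaning a finite union of translates of a full rank lattice $\Lambda$, and $X$ is uniform on a fundamental domain of $\Lambda$. We write $\rho$ for the number of points per unit volume, $v_d$ for the volume of the unit ball, and $n:=d+1$.

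Fix a periodic Delaunay triangulation of $\F$. This is a face-to-face tiling by simplices with vertex set $\F$, such that no circumscribed sphere has a point of $\F$ in its interior. Non-simplicial Delaunay cells can be triangulated periodically by pulling their vertices in lexicographic order. If $x=\sum_i\lambda_ip_i$ in the barycentric coordinates of a simplex containing $x$, the two rounding functions are
\begin{align*}
&\text{round to nearest} && \rd(x):=\text{a point of $\F$ closest to $x$},\\
&\text{stochastic rounding} && \rd(x):=p_i\ \text{ with probability }\lambda_i .
\end{align*}
With $\err(x):=\rd(x)-x$, let $\Mn$ and $\Ms$ be the respective values of $\EE|\err(X)|^2$. Inside expectations and probabilities, $T$ denotes the Delaunay simplex containing $X$.

For a $k$-simplex $\sigma$ with vertices $p_0,\dots,p_k$, let $|\sigma|$ be its $k$-volume and $\bar p_\sigma$ its centroid. Let $c_\sigma$ be its circumcenter, taken in its affine hull, and $r_\sigma$ its circumradius. Put $w_i:=p_i-\bar p_\sigma$ and
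\begin{equation}\label{eq:ell}
\ell_\sigma^2:=\frac1{k+1}\sum_i|w_i|^2=\frac1{(k+1)^2}\sum_{i<j}|p_i-p_j|^2=r_\sigma^2-|c_\sigma-\bar p_\sigma|^2 .
\end{equation}
For Delaunay simplices, $\ell_\sigma\le r_\sigma\le R$.

\subsection{Stochastic rounding}

The barycentric coordinates of a uniform point in a $k$-simplex satisfy
\begin{equation}\label{eq:dirichlet}
\EE[\lambda_i\lambda_j]=\frac{1+\delta_{ij}}{(k+1)(k+2)} .
\end{equation}
Hence a uniform point in a $d$-simplex $T$ has covariance $S/(n(n+1))$, where $S:=\sum_iw_iw_i^{\mathsf T}$. The trace of this covariance is $\ell_T^2/(d+2)$.

\begin{lemma}\label{lem:sr}
Stochastic rounding minimizes $\EE|Y-x|^2$ among random points $Y\in\F$ with $\EE Y=x$. In particular, adding points to $\F$ cannot increase $\Ms$. Moreover,
\[
\Ms=\frac{d+1}{d+2}\,\EE[\ell_T^2].
\]
\end{lemma}

\begin{proof}
If $x\in T$ and $\EE Y=x$, then $\EE|Y-x|^2=\EE|Y-c_T|^2-|x-c_T|^2\ge r_T^2-|x-c_T|^2$. Equality holds if $Y$ is supported on the vertices of $T$. The minimum also equals $\sum_i\lambda_i|w_i|^2-|x-\bar p_T|^2$, whose average over $T$ is $\ell_T^2-\ell_T^2/(d+2)$.
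\end{proof}

\subsection{Basic bounds}\label{sec:basic}

Let $\omega_i$ be the solid angle of a $d$-simplex $T$ at $p_i$, as a fraction of the full angle. Define the scale invariant quantity
\[
\Phi(T):=\log\Big(\frac{v_d\,\ell_T^d}{n|T|}\sum_i\omega_i\Big).
\]
The angles around each point of $\F$ add to one. Therefore $\rho=\EE[\sum_i\omega_i/|T|]$, that is,
\begin{equation}\label{eq:angles}
\rho v_d=n\,\EE\big[\ell_T^{-d}e^{\Phi(T)}\big].
\end{equation}

\begin{lemma}\label{lem:angle}
Suppose $\ell_T=1$. Then, for any positive numbers $a_{ij}$,
\[
\Phi(T)\ge\frac1n\sum_{i\ne j}\log a_{ij}-\frac d2(Q-1),
\]
where
\[
Q:=\frac1{dn^2}\sum_i\bigg[\Big|\sum_ja_{ij}(w_j-w_i)\Big|^2+\sum_ja_{ij}^2|w_j-w_i|^2\bigg].
\]
\end{lemma}

\begin{proof}
Fix $i$. The simplex with vertices $0$ and $a_{ij}(w_j-w_i)$, $j\ne i$, has solid angle $\omega_i$ at $0$ and volume $|T|\prod_{j\ne i}a_{ij}$. Let $\xi_i$ be uniform on its facet opposite $0$. Polar coordinates and Jensen's inequality give
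\[
\frac{v_d\omega_i}{|T|}=\EE\big[|\xi_i|^{-d}\big]\prod_{j\ne i}a_{ij}\ge\big(\EE|\xi_i|^2\big)^{-d/2}\prod_{j\ne i}a_{ij}.
\]
By \eqref{eq:dirichlet} with $k=d-1$, the average of $\EE|\xi_i|^2$ over $i$ is $Q$. Average over $i$ and use concavity of the logarithm twice to get $\Phi(T)\ge\frac1n\sum_{i\ne j}\log a_{ij}-\frac d2\log Q$. Finally, $\log Q\le Q-1$.
\end{proof}

This recovers the known bounds, to leading order.

\begin{theorem}\label{thm:basic}
Every simplex has $\Phi(T)\ge-3/2$, and every periodic set satisfies
\[
\rho v_d\,\big(\EE[\ell_T^2]\big)^{d/2}\ge n\exp\big(\EE[\Phi(T)]\big)\ge e^{-3/2}n .
\]
\end{theorem}

\begin{proof}
The choice $a_{ij}=1$ gives $Q=(n+2)/d=1+3/d$. For the second claim, apply Jensen's inequality to \eqref{eq:angles}.
\end{proof}

\begin{table}[ht]\centering
\begin{tabular}{rccc}
\toprule
quantity & earlier lower bound & Theorem~\ref{thm:main} & upper bound\\
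\midrule
$\inf_\F\rho v_d\Mn^{d/2}$ & $e^{-1}$ \cite{zador} & & $e^{-\gamma_{\mathrm E}}$ \cite{zador}\\
$\inf_\F\rho v_d\Ms^{d/2}$ & $e^{-2}d$ \cite{lchen} & $e^{-3/2}d$ & $e^{-1}d$ \cite{ms}\\
$\vartheta_d=\inf_\F\rho v_dR^d$ & $e^{-3/2}d$ \cite{cfr} & $e^{-1}d$ & $O(d\log d)$ \cite{rogers}\\
\bottomrule
\end{tabular}
\caption{Bounds as $d\to\infty$, up to factors $1+o(1)$. Here $\gamma_{\mathrm E}$ is Euler's constant.}
\label{table:constants}
\end{table}

\section{Two sided bounds in every dimension}\label{sec:twosided}

The moment $\Mn$ is a sum over Voronoi cells, while $\Ms$ is a sum over Delaunay simplices. We pass from one to the other through the faces of intermediate dimension.

In this section we may assume that no sphere with empty interior passes through $d+2$ points of $\F$. An arbitrarily small perturbation achieves this, after enlarging the period if necessary, and both moments are continuous under such perturbations. For $\Ms$, this is because the minimum in Lemma~\ref{lem:sr} is $2R$-Lipschitz in $x$, while moving the points by $\delta$ moves the mean of a rounding scheme by at most $\delta$.

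For a Delaunay $k$-simplex $\sigma$, let $V_\sigma$ be the set of $y$ for which all vertices of $\sigma$ are nearest points of $\F$. It is a $(d-k)$-dimensional polytope in the affine subspace through $c_\sigma$ orthogonal to $\sigma$. Define
\[
\mu_k[g]:=\binom dk^{-1}\sum_{\dim\sigma=k}|\sigma|\int_{V_\sigma}g(\sigma,y)\,\mathrm dy ,
\]
where points have $0$-volume one. We use this either for periodic $g$, with the sum taken per unit volume, or for $g$ compactly supported in $y$, with the full sum.

\begin{lemma}\label{lem:div}
Let $\beta_p(\tau)$ be the barycentric coordinates of $c_\tau$, indexed by the vertices $p$ of $\tau$. They may be negative. For $k<d$ and $g$ continuously differentiable in $y$,
\[
\mu_{k+1}\Big[\sum_{p}\beta_p(\tau)\,g(\tau\setminus p,y)\Big]
=\mu_k\Big[g+\frac{\ip{y-c_\sigma}{\nabla_yg}}{d-k}\Big].
\]
\end{lemma}

\begin{proof}
The facets of $V_\sigma$ are the sets $V_\tau$, where $\tau=\sigma\cup p$ is a Delaunay $(k+1)$-simplex. Let $h$ be the height of $p$ above $\sigma$. The outer unit normal $\nu$ of $V_\tau$ points along this height. On $V_\tau$ we therefore have $\ip{y-c_\sigma}\nu=\ip{c_\tau-c_\sigma}\nu=\beta_p(\tau)h$. The divergence theorem for the field $(y-c_\sigma)g$ gives
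\[
\int_{V_\sigma}\big((d-k)g+\ip{y-c_\sigma}{\nabla_yg}\big)\,\mathrm dy=\sum_{\tau=\sigma\cup p}\beta_p(\tau)\,h\int_{V_\tau}g(\sigma,y)\,\mathrm dy .
\]
Multiply by $|\sigma|$ and sum over $\sigma$. Then use $|\sigma|h=(k+1)|\tau|$ and $(d-k)\binom dk=(k+1)\binom d{k+1}$.
\end{proof}

Let $W_k:=\frac{k+1}{k+2}\mu_k[\ell_\sigma^2]$, a weighted mean squared error of stochastic rounding on the $k$-faces. Then $W_0=0$ and $W_d=\Ms$.

\begin{lemma}\label{lem:identity}
For periodic $\F$,
\[
\Mn=\frac1{d+1}\sum_{k=0}^dW_k ,
\]
and $\frac{k+2}kW_k$ is non-decreasing in $k=1,\dots,d$.
\end{lemma}

\begin{proof}
Put $A_k:=\mu_k[\dist(y,\F)^2]$ and $B_k:=\mu_k[r_\sigma^2]$, so that $A_0=\Mn$ and $A_d=B_d$. On $V_\sigma$ we have $\dist(y,\F)^2=r_\sigma^2+|y-c_\sigma|^2$. With this choice of $g$, Lemma~\ref{lem:div} gives
\begin{equation}\label{eq:rec1}
(d-k)A_{k+1}=(d-k+2)A_k-2B_k .
\end{equation}
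This also holds for $k=d$, with left side zero. Multiplying by $d-k+1$ and telescoping,
\begin{equation}\label{eq:tele}
(d+1)(d+2)\Mn=2\sum_{k=0}^d(d-k+1)B_k .
\end{equation}

Next let $g$ be the sum of the squared edge lengths of $\sigma$. By \eqref{eq:ell}, $\mu_k[g]=(k+1)(k+2)W_k$. Each vertex $p'$ of a $k$-simplex $\tau$ satisfies $\sum_p\beta_p|p-p'|^2=2r_\tau^2$, so $\sum_p\beta_pg(\tau\setminus p)=g(\tau)-2(k+1)r_\tau^2$. Lemma~\ref{lem:div} now gives
\begin{equation}\label{eq:rec2}
2B_k=(k+2)W_k-kW_{k-1}.
\end{equation}
Insert this in \eqref{eq:tele}. The coefficient of $W_k$ is $(d-k+1)(k+2)-(d-k)(k+1)=d+2$, which proves the identity.

Finally, $r_\sigma\ge\ell_\sigma$ gives $B_k\ge\frac{k+2}{k+1}W_k$. For $k\ge2$, \eqref{eq:rec2} turns this into $\frac{k+1}{k-1}W_{k-1}\le\frac{k+2}kW_k$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Let $c_d$ be as in \eqref{eq:ratio}.
\begin{enumerate}[label=(\roman*)]
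\item If $\F$ is periodic and $X$ is uniform over a period, then $c_d\Mn\le\Ms\le(d+1)\Mn$.
\item If $\F$ is any locally finite set with covering radius at most $\epsilon$, and $X$ has a compactly supported $C^1$ density $f$, then
\[
c_d\Mn-C_dL\epsilon^3\le\Ms\le(d+1)\Mn+C_dL\epsilon^3,\qquad L:=\int\sup_{|y-x|\le\epsilon}|\nabla f(y)|\,\mathrm dx,
\]
where $C_d$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:identity} gives $0\le W_k\le\frac k{k+2}\cdot\frac{d+2}d\Ms$, and $W_d=\Ms$. Since $\sum_{k=0}^d\frac k{k+2}=d+3-2H_{d+2}$, part (i) follows.

For (ii), insert a factor $f(y)$ in the definitions of $A_k$, $B_k$ and $W_k$. Then $A_0=\Mn$. Also $|W_d-\Ms|\le L\epsilon^3$, because every point of a simplex $T$ is within $\epsilon$ of $c_T$. In \eqref{eq:rec1} and \eqref{eq:rec2}, the gradient of $f$ adds terms of size $O_d(\epsilon^3)\max_j\mu_j[|\nabla f|]$. It remains to show that $\mu_j[|\nabla f|]\le2^dL$.

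Suppose $z\in\sigma$, $y\in V_\sigma$, $z'\in\sigma'$ and $y'\in V_{\sigma'}$. Adding the nearest point inequalities and taking convex combinations gives $\ip{z-z'}{y-y'}\ge0$. Thus $y+z=y'+z'$ forces $y=y'$ and $z=z'$, so the sets $\frac12(\sigma+V_\sigma)$ have disjoint interiors. The map $(z,y)\mapsto(z+y)/2$ has Jacobian $2^{-d}$, and its value is within $\epsilon$ of $y$. This gives the required bound.
\end{proof}

\section{Refined bounds in high dimension}

We measure the irregularity of a $d$-simplex by
\[
\Delta(T):=\frac1n\sum_{i\ne j}\ip{w_i}{w_j}^2 .
\]
A regular simplex with $\ell_T=1$ has $\Delta=1/d$, whereas independent uniform vertices on the unit sphere give $\Delta\approx1$. We first show that irregularity increases $\Phi$, and then that it cannot be avoided. Both steps use the inequality
\begin{equation}\label{eq:log}
\log(1+x)\ge x-\frac{x^2}{2(1-a)}\qquad(x\ge-a,\ \ 0\le a<1),
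\end{equation}
which follows from $x-\log(1+x)=\int_0^xu(1+u)^{-1}\,\mathrm du$.

\begin{lemma}\label{lem:shape}
Let $0<\kappa\le1/4$. Suppose $\ell_T=1$ and $-\kappa\le\ip{w_i}{w_j}\le1+\kappa$ for all $i,j$. Then
\[
\Phi(T)\ge-\frac32-\kappa+\Big(\frac12-2\kappa\Big)\Delta(T).
\]
\end{lemma}

\begin{proof}
Let $G_{ij}:=\ip{w_i}{w_j}$. The rows of $G$ sum to zero, so its absolute row sums are at most $2\kappa n$. Hence $\|S\|=\|G\|\le2\kappa n$. Also $\tr S=n$, and
\[
u:=\frac{\tr S^2}n=\Delta+\frac1n\sum_i|w_i|^4\ge\Delta+1 .
\]
We apply Lemma~\ref{lem:angle} with $a_{ij}=1+G_{ij}$. Then $\sum_ja_{ij}(w_j-w_i)=(S-nI)w_i$, and
\[
\sum_i|(S-nI)w_i|^2=n^3-2n\tr S^2+\tr S^3\le n^3-2(1-\kappa)n^2u .
\]
Using the zero row sums again, and $|w_i-w_j|^2\le2+4\kappa\le4$,
\[
\sum_{i,j}a_{ij}^2|w_j-w_i|^2=2n^2+\sum_{i,j}G_{ij}^2\big(|w_j-w_i|^2-4\big)\le2n^2 .
\]
Therefore $\frac d2(Q-1)\le\frac32-(1-\kappa)(1+\Delta)$.

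Since $\sum_{i\ne j}G_{ij}=-n$, \eqref{eq:log} gives $\frac1n\sum_{i\ne j}\log a_{ij}\ge-1-\Delta/(2-2\kappa)$. Combining the two estimates and using $1/(2-2\kappa)\le\frac12+\kappa$ gives the result.
\end{proof}

Next we show that, seen from a typical point, no two nearby points of $\F$ make an appreciably obtuse angle. A tiling by regular simplices would violate this: two adjacent simplices have a pair of nearly antipodal vertices.

\begin{lemma}\label{lem:obtuse}
Fix $\kappa\in(0,1)$. As $d\to\infty$, suppose $\F$ is periodic with $\rho v_d\le e^{o(d)}$, and let $r\le1+o(1)$. Call a point $u$ \emph{bad} if there are $p,p'\in\F$ within distance $r$ of $u$ with $\ip{p-u}{p'-u}<-\kappa$. Then a point $U$ uniform over a period is bad with probability at most $e^{-cd}$, for some $c=c(\kappa)>0$ and all large $d$.
\end{lemma}

\begin{proof}
Let $\zeta$ be independent of $U$ and uniform on the unit sphere, and put $U':=U+\sqrt\kappa\,\zeta$. Modulo $\Lambda$, the point $U'$ is uniform and independent of $\zeta$. We use two standard estimates: $\PP[|\zeta_1|>a]\le2e^{-a^2d/2}$, and a cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{d-1}\phi$. Fix a small $\eta>0$ and let $d$ be large.

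If $U$ is bad, choose a pair $p,p'$ as a function of $U$, and let $z$ be its midpoint. Then
\[
|U-z|^2=\tfrac14|p-U|^2+\tfrac14|p'-U|^2+\tfrac12\ip{p-U}{p'-U}\le\tfrac12(1-\kappa)+\eta .
\]
Except with probability $4e^{-\eta^2d/8}$, both $|\ip\zeta{U-p}|$ and $|\ip\zeta{U-p'}|$ are at most $\eta$. In that case $p$ and $p'$ lie within $r':=(1+\kappa+3\eta)^{1/2}$ of $U'$. Moreover, the component of $U'-z$ along $\zeta$ is at least $\sqrt\kappa-\eta$, and its orthogonal component has length at most $|U-z|$. So the angle between $\zeta$ and $U'-z$ is acute, and its squared sine is at most
\[
\alpha:=\frac{\frac12(1-\kappa)+\eta}{\frac12(1-\kappa)+\eta+(\sqrt\kappa-\eta)^2}.
\]

By Markov's inequality, except with probability $e^{-\eta d}$, at most $e^{2\eta d}(r')^d$ points of $\F$ lie within $r'$ of $U'$. Condition on such a $U'$ modulo $\Lambda$, and take a union bound over pairs of these points. The probability that $\zeta$ makes such an angle for some pair is at most
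\[
e^{4\eta d}(r')^{2d}\alpha^{(d-1)/2}=\alpha^{-1/2}\big[e^{8\eta}(1+\kappa+3\eta)^2\alpha\big]^{d/2}.
\]
As $\eta\to0$ the bracket tends to $1-\kappa^2$. Choosing $\eta$ small completes the proof.
\end{proof}

The next lemma is the main step. Suppose an observer knows $X$ roughly, and is then shown random vertices of its simplex one at a time. Since $\F$ is sparse, the first vertex carries a limited amount of information. If the simplices were too regular, successive vertices would be strongly dependent. The information per vertex would then fall so quickly that it would become negative.

We write $H$ and $I$ for entropy and mutual information, in nats. Besides the chain rule we use two classical facts.
\begin{itemize}
\item The relative entropy of $P$ with respect to $P'$ is at least $\EE_P\log g-\log\EE_{P'}g$, for positive $g$ (the Donsker--Varadhan inequality).
\item A log-concave random vector $\xi$ satisfies $(\EE|\xi|^j)^{1/j}\le C_0j\,\EE|\xi|$ for $j\ge1$, with $C_0$ absolute (Borell's lemma \cite{borell}).
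\end{itemize}

\begin{lemma}\label{lem:key}
Fix $K\ge1$. As $d\to\infty$, suppose $\F$ is periodic with $\rho v_d\le Kd$. Let $\mathcal T$ be a periodic family of its Delaunay simplices which covers at least a fraction $1/K$ of space. Suppose that, uniformly over $\mathcal T$,
\[
\ell_T^2\le1+K/d\qquad\text{and}\qquad\max_i|w_i|\le1+o(1).
\]
Then $\liminf\EE[\Delta(T)\mid T\in\mathcal T]\ge1$.
\end{lemma}

\begin{proof}
Suppose instead that, along a subsequence, this expectation is at most some $\Delta_0<1$. Let $s\ge2$ be a constant to be chosen later. Below, $d$ is large and $C$ depends only on $K$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $s$, but are uniform in the index $m$.

Take $U$ uniform on a fundamental domain and, independently, $Z$ centered Gaussian with covariance $(s/d^2)I$. Put $X:=U+Z$, so that $X$ modulo $\Lambda$ is uniform and independent of $Z$. For the rest of the proof, condition on the event that the simplex $T$ containing $X$ lies in $\mathcal T$. Then $Z$ is still Gaussian and independent of $X$ modulo $\Lambda$. The density of $(U,Z)$ has increased by a factor at most $K$, so in particular $I(Z;U)\le\log K$.

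Given $(U,Z)$, let $Y_1,Y_2,\dots$ be independent uniformly chosen vertices of $T$. Define
\[
\mathcal G_m:=(U,Y_1,\dots,Y_m),\qquad J_m:=I(Z;Y_{m+1}\mid\mathcal G_m),\qquad t_m:=s\,e^{-2I(Z;\mathcal G_m)/d}.
\]
Then $J_m=H(Y_{m+1}\mid\mathcal G_m)-\log n\ge0$. By exchangeability and the chain rule,
\begin{equation}\label{eq:chain}
J_m-J_{m+1}=I(Y_{m+1};Y_{m+2}\mid\mathcal G_m),\qquad t_{m+1}=t_me^{-2J_m/d}.
\end{equation}
All these quantities are finite by Step 1.

\medskip\noindent\emph{Step 1: the first vertex.} We claim that
\begin{equation}\label{eq:J0}
J_0\le s/2+C\sqrt s .
\end{equation}
We have $\EE|Y_1-X|^2=\frac{d+3}{d+2}\EE[\ell_T^2]\le1+C/d$. Given $X$, no point is chosen with probability above $1/n$. So, for $0<a<1$,
\[
\PP\big[|Y_1-X|^2\le1-a\big]\le\frac Kn\rho v_d(1-a)^{d/2}\le K^2e^{-ad/2}.
\]
Together these give $\EE(|Y_1-X|^2-1)_+\le C/d$. Now $Y_1-U=(Y_1-X)+Z$, where $\EE|\ip{Y_1-X}Z|\le2\sqrt s/d$ and $\EE|Z|^2=s/d$. Hence
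\[
\EE(|Y_1-U|^2-1)_+\le(s+C\sqrt s)/d .
\]

Let $\psi(x):=\min\{1,|x|^{-(1+1/\sqrt s)d}\}$. Then $\int\psi=v_d(1+\sqrt s)$, and $-\log\psi(x)\le(1+1/\sqrt s)\frac d2(|x|^2-1)_+$. Compare the law of $Y_1$ given $U$ with the law on $\F$ proportional to $\psi(p-U)$. Gibbs' and Jensen's inequalities give
\begin{align*}
H(Y_1\mid U)&\le\log\EE\sum_{p\in\F}\psi(p-U)-\EE\log\psi(Y_1-U)\\
&\le\log\big(K^2d(1+\sqrt s)\big)+\tfrac12(1+1/\sqrt s)(s+C\sqrt s).
\end{align*}
Subtracting $\log n$ proves \eqref{eq:J0}.

\medskip\noindent\emph{Step 2: inner products.} Put
\[
q(p,p'):=\ip{p-U}{p'-U},\qquad b:=\bar p_T-U=Z-(X-\bar p_T).
\]
We have $\EE|X-\bar p_T|^2\le2/d$. Borell's lemma, applied on each simplex and to $Z$, gives $\EE|b|^j=O(d^{-j/2})$ for each fixed $j$. Writing $w=Y_1-\bar p_T$ and $w'=Y_2-\bar p_T$,
\[
q(Y_1,Y_2)=\ip w{w'}+\ip b{w+w'}+|b|^2 .
\]
Here $\EE\ip Zw^2=O(d^{-2})$. Since $\tr S^2=n\Delta(T)+\sum_i|w_i|^4$, we also have
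\[
\EE\ip{X-\bar p_T}w^2=\frac{\EE\tr S^2}{n^2(n+1)}=O(d^{-2}).
\]
So $q(Y_1,Y_2)-\ip w{w'}$ has $L^2$ norm $O(1/d)$. As $\EE[\ip w{w'}^2;Y_1\ne Y_2]=\EE[\Delta(T)]/n$, the variable $q=q(Y_1,Y_2)$ satisfies
\begin{equation}\label{eq:q}
\EE[q]=\EE|b|^2,\qquad\EE[q;Y_1=Y_2]\le\frac2d,\qquad\EE[q^2;Y_1\ne Y_2]\le\frac{\Delta_0+o(1)}d .
\end{equation}
The same holds for $(Y_{m+1},Y_{m+2})$ in place of $(Y_1,Y_2)$.

Let $\tilde q:=\max\{q,-s^{-2}\}$. Suppose $Y,Y'$ are any random points such that $(U,Y)$ and $(U,Y')$ are both distributed as $(U,Y_1)$. We claim that, uniformly over such pairs,
\begin{equation}\label{eq:trunc}
\EE\big[\tilde q(Y,Y')-q(Y,Y')\big]=O(d^{-2}).
\end{equation}
Indeed, $\PP[|b|>d^{-1/4}]=O(d^{-4})$. Outside an event of probability $O(d^{-4})$, both points are therefore within $1+o(1)$ of $U$. The density of $U$ is at most $K$ times the uniform density, so Lemma~\ref{lem:obtuse} gives $\PP[q(Y,Y')<-s^{-2}]=O(d^{-4})$. Since $\EE[q(Y,Y')^2]\le\EE|Y_1-U|^4=O(1)$, the Cauchy--Schwarz inequality gives \eqref{eq:trunc}.

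\medskip\noindent\emph{Step 3: successive vertices are dependent.} The Gaussian maximizes differential entropy for a given variance, so $\EE|Z-\EE[Z\mid\mathcal G_m]|^2\ge t_m/d$. If $t_m\ge2$, the triangle inequality in $L^2$ then gives
\begin{equation}\label{eq:mmse}
\EE|b|^2-\EE\big|\EE[b\mid\mathcal G_m]\big|^2\ge(\sqrt{t_m}-\sqrt2)^2/d .
\end{equation}

Given $\mathcal G_m$, let $Y,Y'$ be independent, each with the conditional law of $Y_{m+1}$. Then $\EE[q(Y,Y')\mid\mathcal G_m]=|\EE[b\mid\mathcal G_m]|^2$. We apply the Donsker--Varadhan inequality, conditionally on $\mathcal G_m$, with $g=1+t_m\tilde q$. This is allowed because $t_m\le s$, so that $t_m\tilde q\ge-1/s$. Using $\log(1+x)\le x$ in the second term,
\[
I(Y_{m+1};Y_{m+2}\mid\mathcal G_m)\ge\EE\log\big(1+t_m\tilde q(Y_{m+1},Y_{m+2})\big)-t_m\EE[\tilde q(Y,Y')].
\]
The logarithm is non-negative when $Y_{m+1}=Y_{m+2}$. Otherwise we bound it by \eqref{eq:log}, noting that $\tilde q\ge q$ and $|\tilde q|\le|q|$. By \eqref{eq:q} and \eqref{eq:trunc}, the right side is at least
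\[
t_m\Big(\EE|b|^2-\frac2d\Big)-\frac{t_m^2\Delta_0}{2d(1-1/s)}-t_m\EE\big|\EE[b\mid\mathcal G_m]\big|^2-o(1/d).
\]
With \eqref{eq:chain} and \eqref{eq:mmse}, we find that whenever $t_m\ge2$,
\[
2d(J_m-J_{m+1})\ge2t_m(\sqrt{t_m}-\sqrt2)^2-4t_m-\frac{\Delta_0t_m^2}{1-1/s}-o(1).
\]

Choose $\gamma>1$ with $\gamma^3<2-\Delta_0$. Then there is $t_*\ge2$, depending only on $\gamma$ and $\Delta_0$, such that for each fixed $s\ge t_*$, all large $d$ and all $m$,
\begin{equation}\label{eq:decay}
t_m\ge t_*\quad\Longrightarrow\quad2d(J_m-J_{m+1})\ge\gamma^3t_m^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the information runs out.} Let $D_m:=\gamma t_m-2J_m$. By \eqref{eq:J0} and $t_0\ge sK^{-2/d}$, we may fix $s\ge t_*$ so large that $D_0\ge\gamma t_*$ for all large $d$.

Suppose $D_m\ge\gamma t_*$. Since $J_m\ge0$, this implies $t_m\ge t_*$. It also implies $2J_m\le\gamma t_m$, so \eqref{eq:chain} gives $t_m-t_{m+1}\le2t_mJ_m/d\le\gamma t_m^2/d$. By \eqref{eq:decay},
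\[
D_{m+1}-D_m\ge(\gamma^3-\gamma^2)\,t_m^2/d\ge(\gamma^3-\gamma^2)\,t_*^2/d .
\]
By induction, for fixed large $d$, we have $D_m\to\infty$ as $m\to\infty$. This contradicts $D_m\le\gamma t_m\le\gamma s$.
\end{proof}

We can now prove the main result. For a covering by unit balls, the lower density is the limit inferior, as $L\to\infty$, of $v_d(2L)^{-d}$ times the number of centers in $[-L,L]^d$.

\begin{theorem}\label{thm:main}
There is a sequence $\epsilon_d\to0$ such that
\begin{enumerate}[label=(\roman*)]
\item every periodic set $\F\subset\R^d$, with $X$ uniform over a period, satisfies
\[
\rho v_d\,\Ms^{d/2}\ge(e^{-3/2}-\epsilon_d)\,d ;
\]
\item every covering of $\R^d$ by equal balls has lower density at least $(e^{-1}-\epsilon_d)\,d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that, for any sequence of periodic sets with $d\to\infty$,
\begin{equation}\label{eq:goal}
\EE[\ell_T^2]\le1\quad\Longrightarrow\quad\rho v_d\ge(e^{-1}-o(1))\,d .
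\end{equation}
Part (i) then follows by scaling from Lemma~\ref{lem:sr}, since $(\frac{d+1}{d+2})^{d/2}\ge e^{-1/2}$. Part (ii) follows for periodic coverings since $\ell_T\le R$. For a general covering by unit balls, repeat the centers in $[-L,L]^d$ with period $2L-2$ in each coordinate. This gives a periodic covering, and we let $L\to\infty$.

\medskip\noindent\emph{Removing large holes.} To prove \eqref{eq:goal} we may assume $\rho v_d\le d$. Rogers \cite{rogers} showed that for $d\ge3$ there is a covering by equal balls with density at most $d\log d+d\log\log d+5d$. Repeating a large piece of it, we obtain for large $d$ a covering of density at most $2d\log d$ which has radius $d^{1/d}$ and is periodic under a sublattice of $\Lambda$.

Add its centers to $\F$. This increases $\rho v_d$ by at most $2\log d$, and by Lemma~\ref{lem:sr} it does not increase $\EE[\ell_T^2]$. So we may assume
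\[
\rho v_d\le2d,\qquad r_T\le d^{1/d}=1+o(1)\quad\text{for all }T .
\]
By Theorem~\ref{thm:basic}, it suffices to show that $\liminf\EE[\Phi(T)]\ge-1$. As $\Phi\ge-3/2$, this can fail only if, for some $\delta\in(0,1/2)$ and along a subsequence,
\begin{equation}\label{eq:contra}
\PP[\Phi(T)<-1-\delta]\ge\delta .
\end{equation}

\medskip\noindent\emph{Typical simplices.} By \eqref{eq:angles}, $\EE[\ell_T^{-d}]\le2e^{3/2}$. Since $\frac d2(1-\ell^2)\le\ell^{-d}$, we get $\EE(1-\ell_T^2)_+=O(1/d)$. As $\EE[\ell_T^2]\le1$, also $\EE|\ell_T^2-1|=O(1/d)$. Hence there is a constant $K\ge2/\delta$ such that
\begin{equation}\label{eq:size}
|\ell_T^2-1|\le K/d
\end{equation}
with probability at least $1-\delta/4$. For these simplices, \eqref{eq:ell} gives $|c_T-\bar p_T|=o(1)$, and so $\max_i|w_i|\le1+o(1)$ uniformly.

Put $\kappa:=\delta/4$. By Markov's inequality, $|X-\bar p_T|\le d^{-1/4}$ with probability $1-o(1)$. If this and \eqref{eq:size} hold, then all vertices of $T$ are within $1+o(1)$ of $X$, and $\ip{w_i}{w_j}=\ip{p_i-X}{p_j-X}+o(1)$. Lemma~\ref{lem:obtuse}, applied with $\kappa/2$, shows that outside an event of probability $o(1)$, \eqref{eq:size} implies
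\begin{equation}\label{eq:acute}
-\kappa\,\ell_T^2\le\ip{w_i}{w_j}\le(1+\kappa)\,\ell_T^2\qquad\text{for all }i,j .
\end{equation}

\medskip\noindent\emph{The contradiction.} Let $\mathcal T$ consist of the simplices satisfying \eqref{eq:size}, \eqref{eq:acute} and $\Phi(T)<-1-\delta$. By \eqref{eq:contra}, for large $d$ it covers a fraction at least $\delta/2\ge1/K$ of space. Lemma~\ref{lem:shape}, applied to $T/\ell_T$, shows that every $T\in\mathcal T$ has
\[
\frac{\Delta(T)}{\ell_T^4}\le\frac{\frac12-\delta+\kappa}{\frac12-2\kappa}=\frac{2-3\delta}{2-2\delta}<1 .
\]
Since $\ell_T\to1$ uniformly on $\mathcal T$, this contradicts Lemma~\ref{lem:key}.
\end{proof}

\section{Example}

We illustrate how close the constants of Theorem~\ref{thm:ratio} are to being attained.

\begin{enumerate}[label=(\alph*)]
\item The hexagonal lattice with unit edges has $W_1=1/6$ and $W_2=1/4$. Lemma~\ref{lem:identity} gives the familiar value $\Mn=5/36$, so $\Ms/\Mn=9/5=c_2$.

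\item The body-centered cubic lattice $\mathbb Z^3\cup(\mathbb Z+\frac12)^3$ has $\Mn=19/128$ \cite{splag}. Each Delaunay tetrahedron has squared edge lengths adding to $5$, so $\Ms=1/4$. The ratio is $32/19\approx1.684$, compared with $c_3=72/43\approx1.674$.

\item Remove from the grid $N^{-1}\mathbb Z^d$ all points within $r=1/4$ of $\mathbb Z^d$. In the hole at the origin, every unbiased scheme has mean squared error at least $r^2-|x|^2$, with average $2r^2/(d+2)$. As $N\to\infty$, the squared error of `round to nearest' tends to zero outside the holes. Inside this hole it tends to $(r-|x|)^2$, with average $2r^2/((d+1)(d+2))$. Thus $\Ms/\Mn\to d+1$, and the upper constant is best possible in every dimension.

\item For large $d$, Table~\ref{table:constants} provides sets with $\rho v_d\Ms^{d/2}\le d$, while $\rho v_d\Mn^{d/2}\ge e^{-1}$ for all sets. These sets have $\Ms/\Mn\le(ed)^{2/d}=1+(2\log d)/d+O(1/d)$. So the lower constant $c_d$ is best possible up to an additive $O(1/d)$.
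\end{enumerate}

\section{Conclusions}

On the line, unbiased rounding doubles the mean squared error of a uniform input, whatever the spacing. On periodic sets in $\R^d$ the factor lies between $c_d$ and $d+1$. In high dimension it can be close to one, but the cost in points remains large. Combining Theorem~\ref{thm:main} with the other bounds in Table~\ref{table:constants}, the best unbiased scheme needs between $(e^{\gamma_{\mathrm E}-3/2}-o(1))d\approx0.40\,d$ and $(1+o(1))d$ times as many points as the best `round to nearest' scheme with the same error. The same argument raises the asymptotic lower bound for sphere coverings from $e^{-3/2}d$ to $e^{-1}d$.

Several questions remain open. We have not made $\epsilon_d$ explicit, so Theorem~\ref{thm:main} gives no new bound in any specified dimension. A factor of order $\log d$ still separates the bounds on $\vartheta_d$. For stochastic rounding, the gap between the lower bound and the random construction has narrowed from $e$ to $\sqrt e$. We expect the random construction to be asymptotically optimal, but have not proved this.

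\end{document}
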